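# Voting Rights as Caps: Near-Optimal Lipschitz-Resilient Aggregation of Uncertain Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Solidago attaches a voting right and an uncertainty to each score it aggregates. We ask how these two numbers should be combined. We consider one entity and $U$ users whose honest scores are independent and share a common quantile. An attacker may rewrite the scores and uncertainties of users of unknown total voting right $B$.

First, for Gaussian scores with calibrated uncertainties, we show that Solidago's regularized median can be arbitrarily far from optimal, even without any attack. Second, we introduce CapQtl, a Lipschitz-resilient aggregator that uses voting rights as caps rather than multipliers. On every Gaussian instance whose score range exceeds the attainable error, it is within a factor $O(\sqrt{\log\log U})$ of the best resilient aggregator tailored to the instance and to $B$. In this comparison the competitor faces a budget $O(B+1/U)$, loses $O(\log\log U)$ users, and has a Lipschitz constant $O(\sqrt{\log\log U})$ times smaller. Third, we prove that the factor $\sqrt{\log\log U}$ on the error is optimal when $B$ is unknown. So is the number of lost users, when the noise need not be Gaussian.

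## 1 Introduction

On the platform Tournesol, thousands of people jointly decide which videos to recommend. Its engine, Solidago [1], spends several modules on two numbers. The *voting right* $w_u$ says how much user $u$ is trusted. The *uncertainty* $\Delta_u$ says how precisely the user's score $x_u$ is known. They meet in the aggregation step. For the median and symmetric uncertainties, this step computes

$$\mathrm{QrMed}_L(w,x,\Delta)=\arg\min_{m\in\mathbb R}\Big\{\frac{m^2}{2L}+\sum_u w_u\sqrt{\Delta_u^2+(x_u-m)^2}\Big\}.$$

Each user pulls on $m$ with a force that is multiplied by $w_u$ and softened by $\Delta_u$. The force never exceeds $w_u$, which makes the rule secure.

Security, however, only asks that influence be *bounded* by the voting right. It does not ask that influence be *proportional* to it. Moreover, an attacker can claim any uncertainty. How much accuracy can be extracted from these two numbers, when nobody knows whether an attack is under way?

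**Contributions.** Our main contribution is the aggregator CapQtl. It runs many votes with weights $\min\{w_u,h,\lambda/\Delta_u\}$, and only listens to those whose margin is too large to be noise. Our results concern independent honest scores with a common quantile and symmetric uncertainties.

1. For Gaussian scores, we give an explicit lower bound $r(b)$ on the error of any aggregator facing a budget of order $b$, and a companion bound for resilient aggregators (Theorem 3.1).
2. For Gaussian scores with calibrated uncertainties, QrMed behaves as if it always faced a budget of order $\|w\|_2$, unless its regularizer already pins it to the true score. Discarding the uncertainties achieves the same rate (Theorem 3.2).
3. CapQtl is $L$-Lipschitz resilient. It matches both lower bounds up to the losses listed in the abstract, without knowing the budget or how much honest users disagree (Theorem 4.2 and Corollary 4.3).
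4. Neither the factor $\sqrt{\log\log U}$ nor, for general noise, the loss of order $\log\log U$ users can be avoided (Theorem 5.2).

As an application, take $n$ trusted users and a larger untrusted crowd sharing a voting right $\sqrt n$, all with unit Gaussian noise. Fix $L$ and the true score, and let $n$ be at least a large enough multiple of $\log\log U$. Up to the factor $\sqrt{\log\log U}$, CapQtl has error $U^{-1/2}$ if the crowd is honest and $n^{-1/2}$ if it is entirely malicious. The worst-case error of QrMed is $\Omega(n^{-1/2})$ even if the crowd is honest.

**Related work.** Lipschitz resilience and QrMed come from [2]. They were extended to quantiles and asymmetric uncertainties in [1], and to metric spaces in [3].

The closest statistical work is that of Chen et al. [4], on Byzantine providers who may lie about the size of their data batch. Their providers are equally trusted, and the number of attackers is an input. Their bound can exceed ours by a polynomial factor on Gaussian data (Section 6). Ng, Berrett and Yu [5] treat unequal servers and an unknown contamination level under privacy constraints. Chaudhuri, Li and Courtade [6] study samples with known, unequal corruption probabilities. Combining a few trusted samples with many untrusted ones is the semi-verified model of [7], and [8] clips an untrusted signal to a band determined by trusted evidence. Unknown variances without an attacker are studied in [9, 10]. To our knowledge, no earlier result covers arbitrary voting rights, forgeable uncertainties and a resilience constraint together.

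For identically distributed samples, not knowing the corruption level costs only constant factors [11]. Theorem 5.2 shows that this fails once users differ in precision.

Several of our ingredients are borrowed. Truncated weights appear in private estimation with heterogeneous users [12, 13]. Penalized tests at many scales go back to [14, 15]. Our last step is a Lipschitz envelope in the manner of McShane [16]. The lower bounds use standard coupling and mixture arguments [17].

**Paper structure.** Section 2 states the model. Section 3 bounds what any aggregator can achieve, and what QrMed achieves. Section 4 presents CapQtl, and Section 5 shows that its main losses are necessary. Section 6 works out three examples and Section 7 concludes. Complete proofs are in the Appendix.

## 2 Problem formulation and data

**Voting rights and reports.** There are $U\ge4$ users. User $u$ has a voting right $w_u\ge0$ and reports a pair $(x_u,\Delta_u)\in\mathbb R\times(0,\infty)$. An *aggregator* is a measurable real function $f(w,x,\Delta)$.

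**Definition 2.1** (after [2]). An aggregator is *$L$-Lipschitz resilient* if it ignores the reports of users with zero voting right, and if $|f(w,x,\Delta)-f(w',x,\Delta)|\le L\|w-w'\|_1$ for all inputs.

Rewriting the reports of users of total voting right $B$ then moves $f$ by at most $2LB$. Indeed, we can set their voting rights to zero, change their reports, and restore the rights.

**Honest scores.** An *instance* consists of voting rights $w\in[0,1]^U$, honest uncertainties $\Delta$, and two numbers $\tau\ge0$ and $\eta>0$. User $u$'s noise level $\sigma_u$ is given by

$$\sigma_u^2=\tau^2+\eta^2\Delta_u^2 .$$

Here $\tau$ measures genuine disagreement and $\eta$ the calibration of the uncertainties. Fix $\alpha\in(0,1)$ and $\gamma\in(0,1/2]$, and let $\mu$ be the true score.

**Assumption 2.2.** The honest scores are independent. Their distribution functions satisfy $G_u(\mu)=\alpha$ and $|G_u(\mu\pm t)-\alpha|\ge\gamma\min\{1,t/\sigma_u\}$ for all $t>0$.

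No moment is required. In the *Gaussian model*, $x_u\sim\mathcal N(\mu,\sigma_u^2)$, and the assumption holds with $\alpha=1/2$ and $\gamma=1/3$.

**Attacks.** An *attack of budget $B$* observes all honest reports, selects users of total voting right at most $B$, and rewrites their scores and uncertainties. It may be randomized. This covers any number of fake accounts, as long as their voting rights sum to at most $B$.

**Problem formulation.** In the Gaussian model, let $\mathrm{Err}(f;B,M)$ be the infimum of all $\varepsilon$ such that $\mathbb P(|f-\mu|>\varepsilon)\le1/4$ for every $|\mu|\le M$ and every attack of budget $B$. Here $M$ is finite. We seek one resilient aggregator whose error is nearly minimal for every instance and every budget.

## 3 Limits of aggregation

### 3.1 The attainable error

Suppose that the attacker wants to disguise a shift of $\mu$ by about $t$. There are three ways to deal with user $u$. The attacker can always rewrite the report, at cost $w_u$. It can rewrite the report only when needed, at an expected cost of about $w_ut/\sigma_u$. Or it can leave the report alone and reveal an amount $t^2/\sigma_u^2$ of information. For $b>0$, this suggests defining

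$$J(t,b)=\sum_u\min\Big\{w_u,\ \frac{w_ut}{\sigma_u},\ \frac{bt^2}{\sigma_u^2}\Big\},\qquad r(b)=\inf\{t>0: J(t,b)\ge b\}.$$

The function $r$ is positive and nondecreasing, and it is infinite exactly when $b>\|w\|_1$. For unit voting rights and a common noise level $\sigma$, it gives the familiar rate $\sigma\max\{U^{-1/2},b/U\}$ for $b\le U$.

**Theorem 3.1.** *Consider any instance of the Gaussian model and any $b>0$. Every aggregator $f$ satisfies*

$$\mathrm{Err}(f;4b,M)\ge\min\{M,r(b)/4\}.$$

*If $f$ is $L$-Lipschitz resilient, then also*

$$\mathrm{Err}(f;0,M)\ge\min\{M,r(b)/4\}-4Lb .$$

*Proof sketch.* We couple the scores under two opposite values of $\mu$, so that they often differ only on users of total voting right $4b$. See Appendix A.1. ∎

We write $r_k(b)$ for the largest value that $r(b)$ can take after the voting rights of at most $k$ users are set to zero. For large budgets this changes little: if $b\ge k$, then $r_k(b)\le\sqrt2\,r(2b)$. Indeed, $J(\sqrt2t,b)\ge J(t,2b)$ term by term, and each term is at most 1.

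### 3.2 The error of QrMed

For a Gaussian likelihood, the uncertainty defined in [1] is $\sqrt2$ times the standard deviation. The next theorem covers this calibration.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that the following holds for every $L>0$ and every instance of the Gaussian model with $w\ne0$ and $\Delta_u\le2\sigma_u$ for all $u$.*

*(i) If $\mu=0$ and there is no attack, then with probability more than $1/4$,*

$$|\mathrm{QrMed}_L(w,x,\Delta)|>c\min\{r(c\|w\|_2),\,L\|w\|_2\}.$$

*(ii) For every $\mu$ and every attack of budget $B$, with probability at least $3/4$,*

$$|\mathrm{QrMed}_L(w,x,0)-\mu|\le r\big(5(B+\|w\|_2+|\mu|/L)\big).$$

*Proof sketch.* However uncertain a user is, their force at $\mu$ is typically of order $w_u$, with a random sign. These forces add up to order $\|w\|_2$, which acts like an attack of that size. See Appendix A.2. ∎

Consider $\mu=0$, and suppose that the first term attains the minimum in (i). Theorems 3.1 and 3.2 then show that the benchmark for QrMed is $r(B+\|w\|_2)$, up to constants on the error and on the budget. Part (ii) reaches it with all uncertainties discarded.

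## 4 Capped aggregation

### 4.1 Capped votes

**Probabilistic intuition.** To test a value $m$, we can ask each user whether their score is above $m$ and weigh the answers by a vector $a$. At distance $t$ from $\mu$, the expected margin is at least of order $\sum_u a_u\min\{1,t/\sigma_u\}$, and the noise is of order $\|a\|_2$. Security only requires $a_u\le w_u$. Under this constraint, the largest margin for a given noise is obtained by taking $a_u$ proportional to $\min\{1,t/\sigma_u\}$ and cutting it off at $w_u$.

The right proportionality constant depends on the unknown attack. We therefore try all of them, and charge each vote for its noise.

**Defining the net force.** Fix a failure probability $\delta\in(0,1)$, and set

$$\kappa=6+2\sqrt{\ln(4\log_2(U)/\delta)},\qquad \mathcal H=\{2^{-i}: i=0,1,2,\dots\}\cap[U^{-2},1].$$

For $h\in\mathcal H$ and $\lambda\ge0$, define weights and a penalty by

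$$a_u(h,\lambda)=\min\Big\{w_u,\ h,\ \frac{\lambda}{\Delta_u}\Big\},\qquad \Pi(h,\lambda)=\kappa\sqrt{\kappa^2h^2+\|a(h,\lambda)\|_2^2}.$$

User $u$'s answer at $m$ is $s_u(m)=\alpha-\mathbf 1[x_u\le m]$. Write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$. The upward force, the downward force and the net force are

$$D^\pm(m)=\sup_{h\in\mathcal H,\ \lambda\ge0}\Big(\pm\langle a(h,\lambda),s(m)\rangle-\Pi(h,\lambda)\Big)_+,\qquad F(m)=\frac{D^+(m)-D^-(m)}4 .$$

As $m$ grows, $D^+$ does not increase and $D^-$ does not decrease. Hence $F$ is nonincreasing.

### 4.2 CapQtl

**Defining CapQtl.** If $\Psi$ is the total force in QrMed and $\Psi(0)\ge0$, then QrMed equals $\min_{m\ge0}\max\{m,L\Psi(m)_+\}$. We replace this maximum by a sum, which weakens the pull toward zero without changing the Lipschitz constant:

$$\mathrm{CapQtl}_L(w,x,\Delta)=\inf_{m\ge0}\{m+LF(m)_+\}-\inf_{m\le0}\{-m+LF(m)_-\}.$$

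Its only parameters are $\alpha$, $L$ and $\delta$. It does not use $B$, $\tau$, $\eta$ or $\gamma$.

It can be computed with $O(U^2\log U)$ arithmetic operations and square roots. Indeed, $F$ is a step function with jumps at the scores. For fixed $m$ and $h$, and for $\lambda$ between consecutive values of $\Delta_u\min\{w_u,h\}$, a penalized vote has the form $c_1+c_2\lambda-\kappa\sqrt{c_3+c_4\lambda^2}$. This is maximized in closed form.

**The security guarantee of CapQtl.** This guarantee needs no assumption on the data.

**Proposition 4.1.** *For every $m$, the force $F(m)$ is 1-Lipschitz resilient. Moreover, $\mathrm{CapQtl}_L$ is $L$-Lipschitz resilient and nondecreasing in each score.*

*Proof sketch.* The term $\kappa^2h^2$ makes the penalty 1-Lipschitz in each weight, and suprema and infima preserve Lipschitz constants. See Appendix B.1. ∎

**The accuracy guarantee of CapQtl.** The following is our main result.

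**Theorem 4.2.** *Suppose that Assumption 2.2 holds, and let $B\ge0$. Set*

$$K=16\kappa/\gamma,\qquad k=\lceil K^2\rceil,\qquad b_0=32B/\gamma+1/U .$$

*With probability at least $1-\delta$, for all attacks of budget $B$ at once,*

$$|\mathrm{CapQtl}_L-\mu|\le\max\Big\{K\,r_k(b_0),\ \ \sup_{b\ge b_0}\Big(\min\{|\mu|,K\,r_k(b)\}-\frac{\gamma Lb}{32}\Big)\Big\}.$$

*Proof sketch.* A chaining argument shows that no honest vote exceeds its penalty at $\mu$. At distance $Kr_k(b)$ from $\mu$, one well-chosen vote exceeds its penalty by an amount of order $\gamma b$. The attack changes $F$ by at most $2B$. See Appendices B.2 and B.3. ∎

The two terms mirror the two bounds of Theorem 3.1. To state this as a comparison, let $\mathrm{Opt}_k(B,L,M)$ be the infimum of $\mathrm{Err}(f;B,M)$ over all $L$-Lipschitz resilient $f$, after the worst cancellation of at most $k$ voting rights. The competitor $f$ may depend on the instance, on the cancelled users, and on $B$ and $M$.

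**Corollary 4.3.** *Consider any instance of the Gaussian model. Take $\delta=1/4$, so that $K=48\kappa=O(\sqrt{\log\log U})$ and $b_0=96B+1/U$. If $M\ge r_k(b_0)$, then*

$$\mathrm{Err}(\mathrm{CapQtl}_L;B,M)\le4K\cdot\mathrm{Opt}_k\Big(4b_0,\ \frac{L}{1536K},\ M\Big).$$

*Proof.* Apply Theorem 3.1 after each cancellation, and multiply by $4K$. Its first bound, at $b_0$, shows that the right side is at least $Kr_k(b_0)$. Its second bound shows that the right side is at least $\min\{M,Kr_k(b)\}-Lb/96$ for every $b$. Theorem 4.2 concludes. ∎

## 5 The price of not knowing the attack

If the instance and the budget are known, one capped vote suffices and the factor $\kappa$ disappears.

**Proposition 5.1.** *For every instance of the Gaussian model and every $B$, some weighted median has error at most $12\,r_{144}(7B+1/U)$, for all $M$.*

The proof is in Appendix B.2. No single aggregator achieves this for all budgets, even without any resilience constraint.

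**Theorem 5.2.** *Write $Q=\lceil\ln U\rceil$.*

*(i) For arbitrarily large $U$, there is an instance of the Gaussian model with $w_u=1$ and $\Delta_u=\sigma_u$ on which every aggregator $f$ admits a budget $B$ with $r_Q(Q(B+1))<\infty$ and*

$$\mathrm{Err}(f;B,1)\ge\tfrac18\sqrt{\ln\ln U}\cdot r_Q\big(Q(B+1)\big).$$

*(ii) Let $U$ be large enough, $\ell=\lfloor(\ln\ln U)/20\rfloor$ and $A\ge1$. There is an instance with $\Delta_u=\sigma_u$ on which every aggregator $f$ fails as follows. For some $|\mu|\le1$, some laws satisfying Assumption 2.2 with $\alpha=1/2$ and $\gamma=1/4$, and some attack of some budget $B$,*

$$\mathbb P\Big(|f-\mu|>A\cdot r_\ell\big(Q(B+1/U)\big)\Big)>1/4 .$$

*Proof sketch.* We build many groups of users, each less precise than the previous one but more expensive to corrupt. If a group contradicts all the more precise groups, either these were corrupted or the group is unlucky. With many groups, some group is indeed unlucky. See Appendix C. ∎

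For $|\mu|\le1$ and large $L$, the supremum in Theorem 4.2 is negative. Part (i) thus shows that its factor $K$ has the optimal order, even if the budget may be inflated by a factor $\ln U$. Part (ii) shows that, under Assumption 2.2, its number $k$ has the optimal order too. None of these attacks forges an uncertainty.

## 6 Evaluation

We evaluate the bounds on three Gaussian instances with $\Delta_u=\sigma_u$ and $\delta=1/4$. We fix $L$ and $\mu$ for CapQtl. The lower bounds for QrMed are at $\mu=0$.

**An untrusted crowd.** Solidago lets the untrusted raters of an entity share a limited voting right, called overtrust. Take $\sigma_u=1$ and $n\le U/2$ users with unit voting right. Let the other users share a voting right $\sqrt n$ equally. Assume that

$$n\ge C\big(\kappa^2(1+L^{-2})+|\mu|/L\big)$$

for a large enough absolute constant $C$. At least half of each group survives $k$ cancellations. For $b\le n/2$, we then have

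$$r_k(b)\le\max\{2b/n,\sqrt{2/n}\}\qquad\text{and}\qquad r_k(b)\le\max\{2b/\sqrt n,\,2/\sqrt U\}.$$

The first bound comes from the trusted users. The second comes from the crowd if $b\le\sqrt n/2$, and from the first bound otherwise.

By the assumption on $n$, we have $2K/\sqrt n\le L/96$ and $|\mu|\le Ln/192$. The supremum in Theorem 4.2 is therefore at most $2K/\sqrt U$. So CapQtl has error $O(\kappa/\sqrt U)$ without attack, and $O(\kappa/\sqrt n)$ when the whole crowd is malicious.

On the other hand, $\|w\|_2\ge\sqrt n$ and $r(b)\ge b/\|w\|_1\ge b/(2n)$. By Theorem 3.2, QrMed has error $\Omega(1/\sqrt n)$ without attack. This remains true for any overtrust up to $n$, including the value $2+0.1n$ of [1].

**A few precise users.** Take unit voting rights and large $U$. Let $n=\lceil U^{1/3}\rceil$ users have noise level $\varepsilon\le1$, and the others noise level 1. Then $r_k(b)\le\varepsilon$ for $b\le n/2$, so CapQtl has error at most $K\varepsilon$ for all $B\le n/200$. But $J(t,b)\le n+Ut$, so QrMed has error $\Omega(U^{-1/2})$ without attack. The ratio is unbounded as $\varepsilon\to0$.

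**Unequal batches.** Take unit voting rights, a large square $U$ and $B=\sqrt U$. Let $2B+1$ users each average $\sqrt U$ unit-variance samples, while the others hold one sample. The bound of [4] is of order $U^{-1/4}\sqrt{\log U}$. Here $r_k(b)\le\max\{2b/U,\sqrt{2/U}\}$ for $b\le U/2$, so Theorem 4.2 gives $O(\kappa U^{-1/2})$.

These comparisons are asymptotic. Our constants are large and not optimized, and we ran no experiments.

## 7 Conclusion

For independent scores with a common quantile, a voting right is better used as a cap on a user's weight than as a multiplier. Scanning the capped weights keeps Solidago's resilience guarantee, and it lets precise users and large untrusted crowds improve the estimate. Not knowing the attack costs a factor $\Theta(\sqrt{\log\log U})$ in the worst case. Appendix D lists what remains open.

## References

[1] L. N. Hoang, R. Beylerian, B. Colbois, J. Fageot, L. Faucon, A. Jungo, A. Le Noac'h, A. Matissart, O. Villemaud. Solidago: A modular collaborative scoring pipeline. arXiv:2211.01179.

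[2] Y. Allouah, R. Guerraoui, L. N. Hoang, O. Villemaud. Robust sparse voting. arXiv:2202.08656.

[3] B. Bonnet-Weill, M. Tacchi-Bénard, N. Zaupa. Quadratically regularized medians in metric and Wasserstein spaces. arXiv:2611.23545.

[4] Y. Chen, X. Zhang, K. Zhang, M. Wang, X. Zhu. Byzantine-robust online and offline distributed reinforcement learning. arXiv:2206.00165.

[5] J. K. C. Ng, T. B. Berrett, Y. Yu. Federated differential privacy with batch contamination. arXiv:2611.23551.

[6] S. Chaudhuri, J. Li, T. A. Courtade. Robust estimation under heterogeneous corruption rates. arXiv:2508.15051.

[7] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

[8] Capping untrusted evidence: Optimal scoring when some agents manipulate freely. arXiv:2612.49302.

[9] S. Compton, G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. STOC, 2024.

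[10] Y. Han, A. Shetty, J. Shkrob. An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

[11] A. Jain, A. Orlitsky, V. Ravindrakumar. Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453.

[12] R. Cummings, V. Feldman, A. McMillan, K. Talwar. Mean estimation with user-level privacy under data heterogeneity. arXiv:2307.15835.

[13] S. Chaudhuri, T. A. Courtade. Mean estimation under heterogeneous privacy: Some privacy can be free. ISIT, 2023.

[14] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 1990.

[15] L. Dümbgen, V. Spokoiny. Multiscale testing of qualitative hypotheses. Ann. Statist. 29, 2001.

[16] E. J. McShane. Extension of range of functions. Bull. Amer. Math. Soc. 40, 1934.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

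# Appendix

We use the following standard facts [17, 18].

- **(F1)** Two Gaussian laws with the same covariance, whose means are at Mahalanobis distance $d$, are at total variation distance at most $0.4d$.
- **(F2)** Any two laws have a *maximal coupling*, in which they differ with probability equal to their total variation distance. This distance is at most $\frac12\sqrt{\chi^2}$.
- **(F3)** Suppose that a function of independent variables changes by at most $c_u$ when the $u$-th variable changes. Then it exceeds its mean by more than $y\|c\|_2$ with probability at most $e^{-2y^2}$.
- **(F4)** Let $\xi_u$ be independent and centered, each in an interval of length 1. For $N$ vectors $d$ of norm at most $R$, we have $\mathbb E\max_d\langle d,\xi\rangle\le R\sqrt{(\ln N)/2}$.

## A Limits of aggregation (proofs)

**Lemma A.1.** *If $t$ is finite and $0<t\le r(b)$, there is a set $Z$ of users with*

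$$\sum_{u\in Z}\frac{t^2}{\sigma_u^2}\le1\qquad\text{and}\qquad\sum_{u\notin Z}w_u\min\{1,t/\sigma_u\}\le b .$$

*Proof.* By continuity, $J(t,b)\le b$. Let $Z$ be the set of users whose minimum in $J$ is attained by the third term. ∎

### A.1 Proof of Theorem 3.1

Let $\theta=\min\{M,r(b)/4\}$, and apply Lemma A.1 with $t=4\theta$. We couple the honest scores $x^+$ under $\mu=\theta$ with the honest scores $x^-$ under $\mu=-\theta$.

On $Z$, use one maximal coupling for the whole block. By (F1), it fails with probability at most $0.2$. Outside $Z$, use independent maximal couplings. User $u$'s two scores then differ with probability at most $\min\{1,t/\sigma_u\}$. The users outside $Z$ whose scores differ thus have expected total voting right at most $b$.

Let $E$ be the event that $x^+$ and $x^-$ differ only on users of total voting right at most $4b$. By Markov's inequality, $\mathbb P(E)\ge1-0.2-0.25=0.55$.

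Consider the attack that draws $x^-$ given $x^+$, and substitutes it whenever $E$ holds. Suppose that $\mathrm{Err}(f;4b,M)<\theta$. The output is positive on the attacked data with probability at least $3/4$, and negative on $x^-$ with probability at least $3/4$. With probability at least $0.05$, both events and $E$ occur. This is a contradiction, since the two datasets coincide on $E$.

Now let $f$ be $L$-Lipschitz resilient, and let $\varepsilon>\mathrm{Err}(f;0,M)$. With positive probability, $E$ holds, $f(x^+)\ge\theta-\varepsilon$ and $f(x^-)\le-\theta+\varepsilon$. On $E$, the two outputs differ by at most $8Lb$. Hence $\varepsilon\ge\theta-4Lb$. ∎

### A.2 Proof of Theorem 3.2

Write $V=\|w\|_2$.

**Part (i).** Let $\psi(z)=z/\sqrt{1+z^2}$ and $\Psi(m)=\sum_uw_u\psi((x_u-m)/\Delta_u)$. The function $\Psi$ is decreasing, and the output $\hat m$ solves $\Psi(\hat m)=\hat m/L$.

We first show that $|\Psi(0)|$ is often large. Let $y_u=\psi(x_u/\Delta_u)$ and $\varepsilon=1/400$. Since $\Delta_u\le2\sigma_u$, we have $\mathbb P(|y_u|<\varepsilon)\le2\varepsilon$. By Markov's inequality, with probability at least $0.99$, the users with $|y_u|<\varepsilon$ account for at most half of $V^2$. In that case $\sum_uw_u^2y_u^2\ge\varepsilon^2V^2/2$.

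Given the values $|y_u|$, the sum $\Psi(0)$ has independent uniform signs. Its fourth moment is at most three times its squared variance. The Paley–Zygmund inequality then gives $\Psi(0)^2\ge0.01\sum_uw_u^2y_u^2$ with conditional probability at least $0.99^2/3$. Therefore

$$\mathbb P(|\Psi(0)|\ge c_1V)\ge0.32,\qquad\text{where } c_1=\varepsilon/(10\sqrt2).$$

Set $c=c_1/82$ and $t=c\min\{r(cV),LV\}$. Note that $r(cV)$ is finite, because $cV\le\|w\|_1$. Apply Lemma A.1 with budget $cV$ at the point $r(cV)$, and use the Cauchy–Schwarz inequality on $Z$. This gives $\sum_uw_u\min\{1,t/\sigma_u\}\le2cV$.

Since $|\psi|\le1$, fact (F1) yields $\mathbb E[\Psi(-t)-\Psi(t)]\le4cV$. So $\Psi(-t)-\Psi(t)\le80cV$ with probability at least $0.95$. On this event, $|\hat m|\le t$ implies

$$|\Psi(0)|\le|\Psi(\hat m)|+\Psi(-t)-\Psi(t)\le t/L+80cV\le81cV<c_1V .$$

Hence $|\hat m|>t$ with probability at least $0.27$.

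**Part (ii).** Let $b=5(B+V+|\mu|/L)$ and $t=r(b)$, which we may assume finite. Then $\sum_uw_u\min\{1,t/\sigma_u\}\ge b$. Let $\Psi_0(m)=\sum_uw_u\,\mathrm{sign}(x_u-m)$.

On honest data, $\Psi_0(\mu-t)$ and $-\Psi_0(\mu+t)$ have mean at least $2b/3$ and variance at most $V^2$. By Chebyshev's inequality, both are at least $2b/3-3V$ with probability at least $7/9$. The attack lowers each by at most $2B$, so both remain above $|\mu|/L$.

The subgradient $m/L-\Psi_0(m)$ of the loss is thus negative at $\mu-t$ and positive at $\mu+t$. The minimizer lies between these points. ∎

## B Capped aggregation (proofs)

### B.1 Proof of Proposition 4.1

If $w_u=0$, then $a_u=0$ in every vote, so the report of $u$ is ignored. Each $a_u$ is 1-Lipschitz in $w_u$. Moreover $|s_u|\le1$ and

$$0\le\frac{\partial\Pi}{\partial a_u}=\frac{\kappa a_u}{\sqrt{\kappa^2h^2+\|a\|_2^2}}\le\frac{a_u}h\le1 .$$

So each penalized vote is 2-Lipschitz in $w$ for the $\ell_1$ norm. The same holds for $D^\pm(m)$, and $F(m)$ is 1-Lipschitz.

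Write $\mathrm{CapQtl}_L=g^+-g^-$, where $g^+$ and $g^-$ are the two infima. Each is $L$-Lipschitz in $w$. Taking $m=0$ shows that $0\le g^\pm\le LF(0)_\pm$.

Consider two vectors $w,w'$, with net forces $F,F'$. If $F(0)$ and $F'(0)$ have the same sign, then the same infimum vanishes for both, and the claim follows. Otherwise, say $F(0)\ge0\ge F'(0)$. The difference of the outputs then lies between $0$ and $L(F(0)-F'(0))\le L\|w-w'\|_1$.

Finally, raising a score cannot lower any $s_u(m)$, and so cannot lower $F$. Hence $g^+$ cannot decrease and $g^-$ cannot increase. ∎

### B.2 Two lemmas and the proof of Proposition 5.1

The first lemma controls all values of $\lambda$ at once.

**Lemma B.1.** *Let $\xi$ be as in (F4). Let $a(\lambda)$, for $\lambda\in[0,\Lambda]$, be a continuous and coordinatewise nondecreasing curve with $a(0)=0$ and $\|a(\Lambda)\|_2\le R$. For all $y\ge0$,*

$$\mathbb P\Big(\sup_\lambda\langle a(\lambda),\xi\rangle>(3+y)R\Big)\le e^{-2y^2}.$$

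*Proof.* We may assume that $\|a(\Lambda)\|_2=R=1$. For $\lambda\le\lambda'$, we have $\langle a(\lambda),a(\lambda')-a(\lambda)\rangle\ge0$, and so

$$\|a(\lambda')-a(\lambda)\|_2^2\le\|a(\lambda')\|_2^2-\|a(\lambda)\|_2^2 .$$

We can thus index the curve by $v=\|a\|_2^2\in[0,1]$, with $\|a_{v'}-a_v\|_2^2\le|v'-v|$. By continuity, it suffices to consider $v<1$.

Let $v_j=2^{-j}\lfloor2^jv\rfloor$, so that $a_v=\sum_{j\ge1}(a_{v_j}-a_{v_{j-1}})$. As $v$ varies, the $j$-th term takes at most $2^j$ values, each of norm at most $2^{-j/2}$. By (F4), the expected supremum is at most

$$\sum_{j\ge1}\sqrt{j\,2^{-j}(\ln2)/2}<3 .$$

Changing $\xi_u$ changes the supremum by at most $a_u(\Lambda)$. Fact (F3) concludes. ∎

The second lemma provides a good vote for each budget.

**Lemma B.2.** *Let $K\ge1$, $k=\lceil K^2\rceil$ and $b>0$, and suppose that $t=r_k(b)$ is finite. Define*

$$v_u=\min\{1,Kt/\sigma_u\},\qquad p_u=\min\{w_u,\ bv_u/K^2\},\qquad\Sigma=\sum_up_uv_u .$$

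*Then $\Sigma\ge b$ and $\|p\|_2\le\Sigma/K$.*

*Proof.* Expanding the minima and using $K\ge1$ gives

$$p_uv_u\ge\min\Big\{w_u,\ \frac{w_ut}{\sigma_u},\ \frac{bt^2}{\sigma_u^2},\ \frac b{K^2}\Big\}.$$

If the last term attains this minimum for at least $k$ users, then $\Sigma\ge b$. Otherwise, cancel the voting rights of those users. The remaining terms sum to the value of $J(t,b)$ after cancellation, which is at least $b$ since $t=r_k(b)$.

Finally, $p_u\le bv_u/K^2$ gives $\|p\|_2^2\le b\Sigma/K^2\le\Sigma^2/K^2$. ∎

*Proof of Proposition 5.1.* Apply Lemma B.2 with $K=12$ and $b=7B+1/U$, assuming that $t$ is finite. On honest data, $\langle p,s(\mu-Kt)\rangle$ and $-\langle p,s(\mu+Kt)\rangle$ have mean at least $\Sigma/3$. By (F3), with probability at least $1-2e^{-8}$, both are at least $\Sigma/3-2\|p\|_2\ge b/6>B$.

Since $p\le w$, the attack lowers each by at most $B$. Every $p$-weighted median thus lies within $Kt$ of $\mu$. ∎

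### B.3 Proof of Theorem 4.2

We may assume that $r_k(b_0)$ is finite. Write $\kappa=2(3+y)$, so that $e^{-2y^2}=\delta^2/(16\log_2^2U)$. Steps 1 and 2 concern the honest reports.

**Step 1: no vote passes its penalty at $\mu$.** Fix $h\in\mathcal H$. We have $\|a(h,\lambda)\|_2\le h\sqrt U$, and $a(h,\lambda)$ is constant for large $\lambda$. For $j=0,\dots,\lceil\frac12\log_2U\rceil$, apply Lemma B.1 with $\xi=\pm s(\mu)$ to the part of the curve whose norm is at most $R_j=2^jh$.

Over all $h$, $j$ and signs, there are at most $(2\log_2U+1)(\log_2U+4)\le7.5\log_2^2U$ bad events. Suppose that none occurs. Given $\lambda$, take the least $j$ with $\|a\|_2\le R_j$. Then

$$|\langle a,s(\mu)\rangle|\le(3+y)\max\{h,2\|a\|_2\}\le\Pi(h,\lambda).$$

Thus $D^\pm(\mu)=0$. By monotonicity, $D^-=0$ to the left of $\mu$ and $D^+=0$ to the right.

**Step 2: some vote passes its penalty away from $\mu$.** Call $b$ *relevant* if $b=2^jb_0$ for an integer $j\ge0$ and $r_k(b)$ is finite. A relevant $b$ lies in $[1/U,U]$, so there are at most $2\log_2U+1$ of them. Fix one, and take $t$, $v$, $p$ and $\Sigma$ from Lemma B.2. Let

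$$h^*=\min\Big\{1,\ \frac b{K^2},\ \frac{bt}{K\tau}\Big\},$$

where the last term is omitted if $\tau=0$. Since $w_u\le1$ and $\sigma_u\ge\tau$, we have $p_u\le h^*$. Hence $Uh^*\ge\Sigma\ge1/U$, and some $h\in\mathcal H$ satisfies $h^*\le h<2h^*$.

Take $\lambda=bt/(K\eta)$ and $a=a(h,\lambda)$. From $\sigma_u\ge\eta\Delta_u$, we get $a_u\ge p_u$. From $\sigma_u\le\sqrt2\max\{\tau,\eta\Delta_u\}$, we get

$$a_u\le\min\Big\{w_u,\ \frac{2b}{K^2},\ \frac{2\sqrt2\,bt}{K\sigma_u}\Big\}\le3p_u .$$

By Assumption 2.2, $\mathbb E\langle a,s(\mu-Kt)\rangle\ge\gamma\sum_ua_uv_u\ge\gamma\Sigma$. By (F3), the vote falls more than $\kappa\|a\|_2$ below its mean with probability at most $e^{-2\kappa^2}\le e^{-2y^2}$. Also $\Pi(h,\lambda)\le\kappa^2h+\kappa\|a\|_2$. Outside this bad event,

$$D^+(\mu-Kt)\ge\gamma\Sigma-\frac{6\kappa\Sigma}K-\frac{2\kappa^2b}{K^2}\ge\gamma\Sigma\Big(1-\frac38-\frac\gamma{128}\Big)\ge\frac{\gamma b}2 .$$

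The same argument gives $D^-(\mu+Kt)\ge\gamma b/2$. This step adds at most $2.5\log_2^2U$ bad events. The total failure probability is therefore at most $10\log_2^2(U)\,e^{-2y^2}\le\delta$.

**Step 3: the attack.** Suppose that no bad event occurs. The honest net force is then at least $\gamma b/8$ at $\mu-Kr_k(b)$, and at most $-\gamma b/8$ at $\mu+Kr_k(b)$. By Proposition 4.1, any attack of budget $B$ changes it by at most $2B\le\gamma b/16$.

From now on, $F$ is the net force of the attacked reports. It is nonincreasing, so for every relevant $b$,

$$F(m)\ge\frac{\gamma b}{16}\ \text{ if } m\le\mu-Kr_k(b),\qquad F(m)\le-\frac{\gamma b}{16}\ \text{ if } m\ge\mu+Kr_k(b).\tag{1}$$

**Step 4: the output.** Let $\hat m=g^+-g^-$ be the output, and let $e=Kr_k(b_0)$. Replacing $F(m)$ by $-F(-m)$ and $\mu$ by $-\mu$ preserves (1) and negates $\hat m$. So we may assume that $\mu\ge0$.

Since $F(\mu+e)\le0$, we have $\hat m\le g^+\le\mu+e$.

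If $\mu\le e$, then $\mu-e\le0$ and $F(\mu-e)\ge0$. Hence $\hat m\ge-g^-\ge\mu-e$, and we are done.

If $\mu>e$, then $F(0)\ge0$ and $g^-=0$. Therefore

$$\mu-\hat m=\sup_{m\ge0}\big(\mu-m-LF(m)_+\big).$$

Fix $m\ge0$, and let $d=\mu-m$. If $d\le e$, the corresponding term is at most $e$. Otherwise, let $b$ be the largest relevant value with $Kr_k(b)\le d$. Then $d\le\min\{\mu,Kr_k(2b)\}$, and (1) gives $F(m)\ge\gamma b/16$. The term is thus at most

$$\min\{\mu,Kr_k(2b)\}-\frac{\gamma L\cdot2b}{32},$$

which appears in the supremum of the theorem. ∎

## C The price of not knowing the attack (proofs)

Multiplying all scores and noise levels by a constant multiplies errors and $r_k$ by that constant. In both parts, we can thus rescale at the end to obtain $|\mu|\le1$.

### C.1 Proof of Theorem 5.2(i)

**The instance.** Let $N$ be a large integer, $q=N^3$ and $A=\sqrt{(\ln N)/2}$. For $j=1,\dots,N$, group $j$ has $n_j=(2q)^{2j}$ users with unit voting right and noise level $\sigma_j=(4q)^j$. Then $\ln U=(6+o(1))N\ln N$. In particular, $A/5\ge\frac18\sqrt{\ln\ln U}$ and $20QA\le q$ for large $N$.

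At least half of each group survives $Q$ cancellations. At $t=2^{j+1}$, group $j$ then contributes at least $\min\{n_j/2,(2q)^j,2b\}$ to $J(t,b)$. Hence

$$r_Q(b)\le2^{j+1}\quad\text{whenever } b\le(2q)^j.\tag{2}$$

**The scenarios.** In scenario 0, we have $\mu=0$ and no attack. Let $P_0$ be the law of the scores.

In scenario $j\ge1$, the true score is $\mu_j=A2^j$ and the budget is $B_j=10\mu_jq^{j-1}$. The attacker maximally couples each score of each group $i<j$ with a $\mathcal N(0,\sigma_i^2)$ variable. It substitutes these variables if the budget allows. By (F1), the expected number of changes is at most

$$0.4\sum_{i<j}\frac{n_i\mu_j}{\sigma_i}=0.4\,\mu_j\sum_{i<j}q^i\le\frac{B_j}{10}.$$

So the budget suffices with probability at least $0.9$. Let $P_j$ be the Gaussian law with mean $0$ in the groups $i<j$ and mean $\mu_j$ in the others. The observed scores are within total variation $0.1$ of $P_j$.

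**A good aggregator separates them.** We have $Q\le2q$ and $Q(B_j+1)\le2QB_j\le(2q)^j$. Suppose that

$$\mathrm{Err}(f;B,\mu_N)<\tfrac A5\,r_Q(Q(B+1))\quad\text{for all } B\in\{0,B_1,\dots,B_N\}.$$

By (2), with probability at least $3/4$, we have $f\le4A/5$ in scenario 0 and $f\ge\frac35\mu_j>A$ in scenario $j$. Thus $P_0(f>A)\le0.25$, while the average $\bar P$ of $P_1,\dots,P_N$ satisfies $\bar P(f>A)\ge0.65$.

**They cannot be separated.** We have $n_i/\sigma_i^2=4^{-i}$. The formula for products of Gaussian likelihood ratios gives

$$\chi^2(\bar P\,\|\,P_0)=\frac1{N^2}\sum_{j,l}\Big[\exp\Big(\mu_j\mu_l\sum_{i\ge\max\{j,l\}}4^{-i}\Big)-1\Big]\le\frac1{N^2}\sum_{j,l}\Big[\exp\Big(\tfrac43A^2\,2^{-|j-l|}\Big)-1\Big].$$

By convexity, $e^{cz}-1\le ze^c$ for $z\in[0,1]$ and $c\ge0$. The right side is therefore at most $3e^{4A^2/3}/N=3N^{-1/3}$. For large $N$, this contradicts (F2). ∎

### C.2 Proof of Theorem 5.2(ii)

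**The instance.** Let $N=\lfloor\sqrt{\ln U}\rfloor$, $n=\ell+1$ and $T=2A+10Nn$. For $j=1,\dots,N$, group $j$ has $n$ users with voting right $w_j=Q^{3(j-N)}$ and noise level $\sigma_j=T^{2j}$. The other users form group 0, with $w_0=0$ and $\sigma_0=1$.

Some user of each group $j\ge1$ survives $\ell$ cancellations, so $r_\ell(b)\le\sigma_j$ whenever $b\le w_j$. Let $B_j=n\sum_{i<j}w_i\le2nQ^{-3}w_j$. Since $w_1=U^{-o(1)}$, we have $Q(B_j+1/U)\le w_j$ for large $U$. Note that $B_1=0$.

**The scenarios.** Let $\mu_j=T\sigma_j$, and define

$$\nu_j=0.9\,\mathcal N(0,\sigma_j^2)+0.05\,\mathcal N(\mu_j,\sigma_j^2)+0.05\,\mathcal N(-\mu_j,\sigma_j^2).$$

In scenario 0, we have $\mu=0$ and no attack, and the scores of each group $i$ follow $\nu_i$. Let $P_0$ be their joint law.

In scenario $j\ge1$, we have $\mu=\mu_j$. Group $j$ follows $\mathcal N(\mu_j,\sigma_j^2)$, and every other group $i$ follows $\nu_i$ shifted by $\mu_j$. All these laws satisfy Assumption 2.2 with $\alpha=1/2$ and $\gamma=1/4$. The attacker redraws every group $i<j$ from $\nu_i$, at cost $B_j$.

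Let $P_j$ be $P_0$ with the law of group $j$ replaced by $\mathcal N(\mu_j,\sigma_j^2)$. For $i>j$, we have $\mu_j/\sigma_i\le1/T$. By (F1), the observed scores are within total variation $Nn/T\le0.1$ of $P_j$.

**The contradiction.** Suppose that $f$ fails in none of these scenarios. With probability at least $3/4$, we have $f\le A\sigma_1$ in scenario 0 and $f\ge(T-A)\sigma_j>A\sigma_1$ in scenario $j$. As before, $P_0$ and the average $\bar P$ of the $P_j$ are then at total variation distance at least $0.4$.

However, the ratios $dP_j/dP_0$ depend on different groups, so they are independent under $P_0$. Each has mean 1 and is at most $20^n$. Therefore

$$\chi^2(\bar P\,\|\,P_0)\le\frac{20^n}N\le\frac{20(\ln U)^{3/20}}{\lfloor\sqrt{\ln U}\rfloor},$$

which tends to zero. For large $U$, this contradicts (F2). ∎

## D Open research challenges

**The remaining slack.** We proved that the loss of order $\log\log U$ users is necessary only for non-Gaussian noise. We do not know whether the factor $K$ on the Lipschitz constant in Corollary 4.3 is necessary. Reducing the constant that multiplies the budget would also matter in practice.

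**The rest of the pipeline.** We took voting rights as given and assumed independent scores with symmetric uncertainties. In Solidago, collaborative scaling makes the scores dependent, and uncertainties may be infinite on one side. Our accuracy guarantee does not cover these effects, although Proposition 4.1 holds for any scores.
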